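# Sharp Long-Horizon Rates for Robust Singular Kalman Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Kalman smoothers with singular covariances can be computed by Douglas–Rachford splitting (DRS), at a cost per iteration that is linear in the horizon $N$. Jonker, Aravkin, Burke, Pillonetto and Webster proved that this method converges locally linearly for piecewise linear-quadratic (PLQ) losses. Neither their theorem nor the known global versions determine how the rate depends on $N$. We answer this question for the unmodified algorithm.

For all PLQ penalties, the local rate is controlled by the longest gap between certain well-behaved times. For a broad class of losses and contaminated Gaussian noise, this gap is $O(\log N)$ at every contamination level below one. If the process loss is also strongly convex and the dynamics have no exponentially growing mode, DRS reaches accuracy $\varepsilon$ at every time in $\mathrm{polylog}(N)+O(\log^{2d}N\,\log(1/\varepsilon))$ iterations. Here $d$ is the size of the largest Jordan block of the dynamics on the unit circle. At any one given time, the iteration count does not depend on $N$. Two examples show that the bounds on the local contraction factor are sharp for all step sizes.

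## 1 Introduction

We consider the linear state-space model
$$x_k=G_kx_{k-1}-B_ku_k,\qquad y_k=H_kx_k+S_kt_k,\qquad k=1,\dots,N,\tag{1}$$
with known $x_0$, observations $y_k$, and normalized errors $u_k,t_k$. The covariances are $Q_k=B_kB_k^T$ and $R_k=S_kS_k^T$.

**Singular Covariances.** Either covariance may be singular. A standard example, used in [1], is the DC motor
$$G=\begin{pmatrix}0.7&0\\0.084&1\end{pmatrix},\qquad B=\begin{pmatrix}11.81\\0.62\end{pmatrix},\qquad H=(0\;\;1).$$

**Robust Smoothing.** Jonker et al. [1] minimize convex losses of the errors subject to (1), using DRS. Their main theorem [1, Theorem 4.1] gives a local linear rate for PLQ losses, with an unspecified factor and neighborhood. They describe the rate as independent of conditioning, which leaves open what it does depend on.

**Contribution.** Write $1-1/T$ for the local contraction factor of the squared error, so that $T$ is a time constant. For all PLQ penalties, including polyhedral state constraints, we bound $T$ using only windows of $L$ consecutive times. Here $L$ is the spacing of certain *anchors* in the solution. We need neither uniqueness nor strict complementarity.

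We then prove that random data give $L=O(\log N)$. For time-invariant models, under the assumptions of Theorem 5.3, the resulting bounds on $T$ are as follows.

| | worst data | random data |
|---|---|---|
| coordinatewise PLQ losses, rational model | $e^{O(N)}$ | $N^{O(1)}$ |
| strongly convex process loss | $O(N^{2d})$ | $O(\log^{2d}N)$ |

All four are attained, those in the first row up to the constant in the exponent. In the second row we also prove a global bound in the maximum norm, and the losses need not be PLQ. For the DC motor with quadratic process loss and Huber or $\ell_1$ measurement loss, $O(\log^4N+\log^2N\log(1/\varepsilon))$ iterations suffice when DRS starts from the classical smoother.

Section 2 reviews known rates and Section 3 sets up the problem. Section 4 proves the deterministic bounds, Section 5 treats random data, and Section 6 gives the lower bounds.

## 2 Related Work

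We describe the main approaches to linear rates and what each gives on a long horizon.

**Error bounds.** The proof in [1] follows Latafat, Freris and Patrinos [2]. Linear convergence on PLQ problems from arbitrary starting points is known [2,3]. The work closest to our Theorem 4.1 is that of Peña, Vera and Zuluaga [4], who bound the DRS rate by Hoffman constants. Those constants belong to the full problem, and Section 6 shows that the worst case can be exponential in $N$. For linear programs, Cole et al. [5] give a different method, governed by the circuit imbalance of the full constraint matrix.

**Curvature and nondegeneracy.** Giselsson and Boyd [6] obtain tight rates when one term is smooth and strongly convex, which excludes the Huber loss. Local rates under nondegeneracy are given in [7] and, for conic programs, in [8]. They depend on the geometry at the solution, whose behavior as $N$ grows is our subject.

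**Decay of sensitivity.** Na and Anitescu [9] and Shin and Zavala [10] obtain horizon-independent sensitivity bounds, in the latter case from controllability and observability. We use the same system properties. Their results need uniform second-order sufficiency, which fails along runs of outliers.

**Random data.** Chen et al. [11] study the statistical error of filtering under contamination, while we study the optimization error. The idea that rare stretches without curvature set the slowest mode is the Lifshitz mechanism for random operators [12]. In our problem these stretches are selected by the minimizer, so they are not independent. We also borrow exponential weights from Combes and Thomas [13] and an excursion bound from queueing theory [14].

## 3 General Singular Kalman Smoothing

Put $z_k=(u_k,t_k,x_k)$ and $\omega_k=(u_k,t_k)$. Superscripts $u,t,x,\omega$ select these parts of any vector of the same shape. Given closed proper convex penalties $\rho_1,\rho_2,\rho_3$, set $\varphi(\omega_k)=\rho_1(u_k)+\rho_2(t_k)$ and $\rho_0(z_k)=\varphi(\omega_k)+\rho_3(x_k)$. The problem of [1] is
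$$\min_z\ \rho(z)=\sum_k\rho_0(z_k)\quad\text{s.t.}\quad Az=\hat w,\tag{2}$$
where $(Az)_k=(B_ku_k+x_k-G_kx_{k-1},\ S_kt_k+H_kx_k)$, with the $x_0$ term moved into $\hat w$.

A *solution* is a pair $\bar\eta=(\bar z,\bar\zeta)$ with $A\bar z=\hat w$ and $\bar\zeta\in\partial\rho(\bar z)\cap\operatorname{Ran}A^T$. We assume one exists. Solutions are saddle points, so they form a product set.

Let $P$ be the orthogonal projector onto $\ker A$. Norms are Euclidean, and $\|v\|_\infty=\max_k\|v_k\|$. Positive constants $c,C$ may change from line to line. They may depend on block sizes, penalties, step sizes and the constants in the assumptions, and on the system matrices when these are time invariant. They never depend on $N$, the data or the starting point.

**The Model.**

**(A1)** $\|A\|\le C$, and there are matrices $E,F$ of norm at most $C$ and fixed block bandwidth $m$ with $AE=I$ and $FA_x=I$. Here $A_x$ consists of the state columns of $A$.

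Uniform observability provides $F$, by recovering each state from nearby equations. Uniform controllability and $R_k\succeq cI$ provide $E$: absorb a process residual into $x_k$, steer the state back to zero, and use $t$ to meet the measurement equations. Thus the DC motor satisfies (A1). The assumption itself also permits singular $R_k$.

Let $\langle k\rangle$ be the set of times within distance $m$ of $k$. Then (A1) gives $AA^T\succeq cI$ and, for all $\lambda$ and $v$,
$$\|\lambda_k\|\le C\|(A^T\lambda)_{\langle k\rangle}\|,\qquad \|v_k\|\le C\big(\|(Av)_{\langle k\rangle}\|+\|v^\omega_{\langle k\rangle}\|\big).\tag{3}$$

**The Penalties.** Each result lists which of the following it uses. Call a penalty *smooth* if it has a Lipschitz gradient. Let $\delta^{\rm sm}$ be the part of a vector $\delta$ belonging to the smooth ones among $\rho_1,\rho_2,\rho_3$.

**(A2)** $\|\delta\|\le C\|\delta^{\rm sm}\|$ for all $\delta\in\operatorname{Ran}A^T$.

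**(A3)** $\varphi$ is finite and nonnegative, and its conjugate $\varphi^*$ has a Lipschitz gradient on a ball of radius $2r>0$ about $0$.

**(A4)** $\rho_1$ is strongly convex, and $\|S_kt\|\ge c\|t\|$ for all $k,t$.

Assumption (A2) is automatic for smooth penalties, and it implies $\|\delta\|\le C(\|P\delta\|+\|\delta^{\rm sm}\|)$ for every $\delta$.

It can also hold for arbitrary $\rho_2$. Suppose $\rho_1$ is smooth, $\rho_3=0$, and every sequence $\nu$ is the output $(H_kx_k)$ of a trajectory from $x_0=0$ with $\|u\|+\|x\|\le C\|\nu\|$. For $\delta=A^T\lambda$, take $\nu$ to be the measurement part of $\lambda$. Then $\|\nu\|^2=\langle\delta,(u,0,x)\rangle$ and $\delta^t_k=S_k^T\nu_k$, which gives (A2). The DC motor has this property, since $HB\ne0$ and its zero, near $-0.9$, is stable.

Quadratic, Huber, $\ell_1$ and quantile losses satisfy (A3). It implies $\varphi(\omega)\ge r\|\omega\|-C$. Moreover, if $\|g\|\le r$, $g\in\partial\varphi(a)$ and $g+\delta\in\partial\varphi(a+p)$, then Fenchel's inequality at $g+g'$ gives
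$$\langle p,\delta\rangle\ge\varphi(a+p)-\varphi(a)-\langle g,p\rangle\ge\max_{\|g'\|\le r}\big(\langle g',p\rangle-C\|g'\|^2\big)\ge c\min(\|p\|,\|p\|^2).\tag{4}$$

**Anchors.** Given a solution, we call time $k$

- a *primal anchor* if $\partial\varphi^*(\bar\zeta^\omega_j)$ is a single point for all $j\in\langle k\rangle$;
- a *dual anchor* if $\partial\rho_0(\bar z_j)$ is a single point for all $j\in\langle k\rangle$;
- a *strong anchor*, under (A3), if $\|\bar\zeta^\omega_j\|\le r$ for all $j\in\langle k\rangle$.

Strong anchors are primal anchors. For Huber losses they are short runs of small residuals. A set of times is *$L$-dense* if it meets every $L$ consecutive times of the horizon. Every set, even the empty one, is $(N+1)$-dense.

## 4 Rates of Douglas–Rachford Splitting

Fix $\tau,\sigma>0$ with $\tau\sigma\le1$. We take $z^0$ feasible, as every later iterate is.

> **Algorithm 1 (DRS, as in [1]).** From $\eta=(z,\zeta)$ compute
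> $$z^+=\operatorname{proj}_{\{Az=\hat w\}}(z-\tau\zeta),\qquad \zeta^+=\operatorname{prox}_{\sigma\rho^*}\big(\zeta+\sigma(2z^+-z)\big).$$

The iterates $\eta^i$ converge to a solution [15,16]. Fix any solution $\bar\eta$, let $K=(I/\sigma-\tau P)^{1/2}$, and put
$$e=z-\tau P\zeta-\bar z=z^+-\bar z,\quad b=K(\zeta-\bar\zeta),\quad \delta=\zeta^+-\bar\zeta,\quad p=e+Kb-\delta/\sigma.$$
One step of the algorithm then reads
$$\bar\zeta+\delta\in\partial\rho(\bar z+p),\quad e^+=e-\tau P\delta\in\ker A,\quad b^+=K\delta,\quad p=e^++K(b-b^+).\tag{5}$$
Let $V=\|e\|^2/\tau+\|b\|^2$. This is the quadratic form of [1, Lemma 4.2], evaluated at $\eta-\bar\eta$. By (5), $\langle p,\delta\rangle=\langle e^+,e-e^+\rangle/\tau+\langle b^+,b-b^+\rangle$. This gives the standard identity
$$V-V^+=D:=2\langle p,\delta\rangle+\|e-e^+\|^2/\tau+\|b-b^+\|^2.\tag{6}$$
Monotonicity and cocoercivity hold at each time separately, so
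$$\|p_k\|^2+\|\delta_k/\sigma\|^2\le\|(e+Kb)_k\|^2,\qquad\|\delta_k^{\rm sm}\|^2\le C\langle p_k,\delta_k\rangle.\tag{7}$$

The *time constant* $T$ of $\bar\eta$ is the infimum of all $T'\ge1$ with the following property: $V^+\le(1-1/T')V$ at every step of every run that starts close enough to $\bar\eta$ and converges to it.

**Local Linear Rate.** Let $\rho_0$ be PLQ. The values of $\partial\rho_0$ and $\partial\rho_0^*$ are polyhedra, with normals from one finite list (Appendix A.4). Let $J$ be the block diagonal matrix that has these normals as rows at each time.

Consider the submatrices of $\binom AJ$ and of $JA^T$ that have independent rows and whose columns belong to fewer than $L$ consecutive times. Let $\Theta_L\ge1$ bound the reciprocals of their smallest singular values. For a time-invariant model, $\Theta_L$ can be chosen independently of $N$.

**Theorem 4.1.** *Let (A1) hold and let the penalties be PLQ. Suppose the primal anchors of $\bar\eta$ are $L$-dense, and either its dual anchors are $L$-dense or (A2) holds. Then*
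$$T\le C\,\Theta_L^2.$$
*If the model is time invariant with rational entries and the penalties are sums of univariate functions, one can take $\Theta_L=e^{CL}$.*

For $L=N+1$ the anchor conditions are vacuous, and only $\|A\|\le C$ is used. This case is the theorem of [1], with a constant independent of the data. We need two lemmas, the first of which is proved in Appendix A.1.

**Lemma 4.2.** *For convex PLQ $f$ there is $C$ with the following property. If $g\in\partial f(a)$, then for all sufficiently small $p,\delta$ with $g+\delta\in\partial f(a+p)$,*
$$\operatorname{dist}(a+p,\partial f^*(g))^2+\operatorname{dist}(g+\delta,\partial f(a))^2\le C\langle p,\delta\rangle.$$

**Lemma 4.3.** *Let $\mathcal P\ni0$ be defined by equations and inequalities whose rows come from one of $\binom AJ$ and $JA^T$. Let $\operatorname{viol}(v)$ be the norm of the constraint violations at $v$. If $\mathcal A$ is $L$-dense, then*
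$$\operatorname{dist}(v,\mathcal P)\le C\Theta_L\big(\operatorname{viol}(v)+\|v_{\mathcal A}\|\big).$$

*Proof.* Set the blocks in $\mathcal A$ to zero and hold them there. This raises the violation by at most $C\|v_{\mathcal A}\|$. Each row involves at most two consecutive times. The remaining system therefore splits into independent systems, each on fewer than $L$ times and each solved by zero. Apply Hoffman's bound to each and sum the squares. ∎

*Proof of Theorem 4.1.* By (6) and (7), $p$ and $\delta$ stay small along a run that starts near $\bar\eta$. Lemma 4.2 at each time, together with (5), gives
$$\operatorname{dist}(\bar z+p,\partial\rho^*(\bar\zeta))+\operatorname{dist}(\bar\zeta+\delta,\partial\rho(\bar z))+\|Ap\|+\|p-e^+\|+\|P\delta\|\le C\sqrt D.$$

The primal solutions are the points $\bar z+v$ with $Av=0$ and $\bar z+v\in\partial\rho^*(\bar\zeta)$. Near primal anchors, the first distance above controls $p^\omega$. Hence (3) bounds the norm of $p$ on these anchors by $C\sqrt D$. Lemma 4.3 yields a primal solution $z'$ with $\|\bar z+e^+-z'\|\le C\Theta_L\sqrt D$.

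Next write $(I-P)\delta=A^T\lambda$. Near dual anchors, the second distance controls $\delta$. Hence (3) bounds the norm of $\lambda$ on these anchors by $C\sqrt D$. Lemma 4.3, applied to $\{\lambda:\bar\zeta+A^T\lambda\in\partial\rho(\bar z)\}$, yields a dual solution $\zeta'$ with $\|\zeta^+-\zeta'\|\le C\Theta_L\sqrt D$. Under (A2), (7) gives $\|\delta\|\le C\sqrt D$ directly, and we take $\zeta'=\bar\zeta$.

Thus $\eta^+$ is within $C\Theta_L\sqrt D$ of the solution $(z',\zeta')$, in the seminorm defining $V$. By (6) for that solution, so are all later iterates and their limit $\bar\eta$. The triangle inequality gives $V^+\le C\Theta_L^2(V-V^+)$.

In the coordinatewise case, the rows of $J$ are signed unit vectors. Each submatrix $X$ has at most $CL$ rows, norm at most $C$, and entries with a fixed common denominator. So $\det XX^T\ge e^{-CL}$, and the smallest singular value is at least $e^{-CL}$. ∎

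**Global Linear Rate.** Define
$$\Gamma_L=1+\sum_{j=1}^{L-1}\max_k\|G_{k+j}\cdots G_{k+1}\|.$$

**Theorem 4.4.** *Let (A1)–(A4) hold, and let the strong anchors of $\bar\eta$ be $L$-dense. Then $T\le C\Gamma_L^2$. Moreover, take any start, and put $M=1+\|\eta^0-\bar\eta\|_\infty$. For $0<\varepsilon\le1$ we have $\|\eta^i-\bar\eta\|_\infty\le\varepsilon$ whenever*
$$i\ge C\big((\Gamma_L^2M)^{4/3}+\Gamma_L^2\log(1/\varepsilon)\big).$$

The curvature in (4) weakens as $\|p_k\|$ grows, and (6) only gives $\|p_k\|\le CM\sqrt N$. We therefore localize the energy. Let $\Omega$ multiply block $k$ by $\exp(-|k-k_0|/\ell)$. Define $V_\Omega$ and $D_\Omega$ by applying $\Omega$ to every vector in $V$ and $D$. Write $\langle\mathcal A\rangle=\bigcup_{k\in\mathcal A}\langle k\rangle$.

**Lemma 4.5.** *Assume (A1), (A2) and (A4). Let $\mathcal A$ be any $L$-dense set, and let $C\Gamma_L\le\ell\le\infty$ with $C$ large. For every center $k_0$,*
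$$(1-C/\ell^2)V_\Omega^++\tfrac12D_\Omega\le V_\Omega,\tag{8}$$
$$V_\Omega^+\le C\Gamma_L^2\big(D_\Omega+\|(\Omega p)^t_{\langle\mathcal A\rangle}\|^2\big),\tag{9}$$
$$\|e_{k_0}\|+\|p_{k_0}\|+\|\delta_{k_0}\|\le C\sqrt{V_\Omega}\le C\|\Omega(\eta-\bar\eta)\|.\tag{10}$$

Appendix A.2 contains the proof.

*Proof of Theorem 4.4.* Write $\Gamma=\Gamma_L$, let $\mathcal A$ be the set of strong anchors, and put $U=\max_{k_0}\sqrt{V_\Omega}$. By (4), (9) and (10),
$$V_\Omega^+\le C\Gamma^2(1+U)D_\Omega.$$
Taking $\ell=\infty$ gives $T\le C\Gamma^2$.

Now take $\ell=C_1(\Gamma^2M)^{2/3}$. The initial value of $U$ satisfies $U_0\le CM\sqrt\ell$. So $\ell^2/(\Gamma^2(1+U_0))$ is as large as we wish when $C_1$ is large. By (8) and induction, $U$ never increases, and
$$U^+\le U\Big(1-\frac{c}{\Gamma^2(1+U)}\Big).$$
Hence $U+\log U$ falls by at least $c/\Gamma^2$ per step, which gives $U_i\le\exp(2U_0-ci/\Gamma^2)$. Finally, $\Gamma^2U_0\le C(\Gamma^2M)^{4/3}$, and (10) gives $\|\eta^{i+1}-\bar\eta\|_\infty\le CU_i$. ∎

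## 5 Contaminated Noise Models

We now show that anchors are frequent.

**(A5)** $\rho_3=0$, and the data come from (1) with independent true errors $\xi_k=(u_k,t_k)$. The law of $\xi_k$ is $q\,\mathcal N+(1-q)\Pi_k$, where $q>0$, $\mathcal N$ is a fixed nondegenerate centered Gaussian, and $\Pi_k$ is an outlier law. Also $\mathbb E\exp(c\varphi(2\xi_k))\le C$.

This includes Gaussian outliers of large variance, as in the DC motor experiment of [1]. The outliers need not be symmetric or rare.

**Theorem 5.1.** *Under (A1)–(A3) and (A5), the dual solution is unique. A given interval of $L$ times contains no strong anchor with probability at most $Ce^{-cL}$.*

We first bound the estimation error locally. Put $X_k=1+\varphi(2\xi_k)$ and
$$Y_k(\mu)=\max_{I\ni k}\Big(\sum_{j\in I}(X_j-\mu)\Big)_+,$$
where $I$ ranges over intervals. By Chernoff's bound there is a constant $\mu_0$ such that, for $s\ge0$,
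$$\mathbb P\Big(\sum_{j\in I}X_j>\mu_0(|I|+s)\Big)\le e^{-|I|-s},\qquad\text{and hence}\qquad\mathbb P\big(Y_k(\mu_0)>\mu_0s\big)\le e^{-s}.\tag{11}$$

**Lemma 5.2.** *Assume (A1) and (A3). Let each $\varphi_k$ be either $\varphi$ or $\frac r4\|\cdot\|$. Let $h$ minimize $\sum_k\varphi_k(\xi_k+h_k^\omega)$ over $\ker A$. Let $g\in\operatorname{Ran}A^T$ be a multiplier, so that $g^x=0$ and $g^\omega_k\in\partial\varphi_k(\xi_k+h_k^\omega)$. Put $f_k=\sum_{j\le k}\langle g_j,h_j\rangle$. Then for every $\xi$ and every $\mu>0$,*
$$\|h_k\|+\|g_k\|+|f_k|\le C_\mu\big(1+Y_k(\mu)\big).$$

Such $h,g$ exist because the losses are finite and coercive. If all $\varphi_k=\varphi$, then $h$ is $\bar z$ minus the true trajectory, and $g=\bar\zeta$. The lemma is proved in Appendix A.3.

*Proof of Theorem 5.1.*

*Step 1: the dual solution is Lipschitz in the noise.* Take solutions for two noise sequences $\xi,\xi'$. Dual solutions are orthogonal to $\ker A$ and have zero state part. So (A2) and cocoercivity give
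$$c\|\bar\zeta-\bar\zeta'\|^2\le\langle\bar\zeta-\bar\zeta',\bar z-\bar z'\rangle=\langle(\bar\zeta-\bar\zeta')^\omega,\xi-\xi'\rangle.$$
Thus $\bar\zeta$ is unique and $C$-Lipschitz in $\xi$.

*Step 2: many times are candidates.* Generate each $\xi_k$ by tossing a coin to choose between an independent Gaussian and an independent outlier. Let $\mathcal F$ be generated by the coins and the outliers. Call $k$ *clean* if all coins in $\langle k\rangle$ chose the Gaussian.

Let $W$ be the given interval. Let $\mathcal E$ be the event that $W$ has at least $c_0L$ clean times and that $\sum_{j\in I}X_j\le\mu_0(|I|+L)$ for all intervals $I$ meeting $W$. Take $c_0=q^{2m+1}/(4m+2)$. Hoeffding's inequality on disjoint neighborhoods and (11) give $\mathbb P(\mathcal E^c)\le Ce^{-cL}$.

Set $\mu=16\mu_0/c_0$. On $\mathcal E$, each $k\in W$ with $Y_k(\mu)>0$ lies in an interval $I$ with $\sum_IX_j>\mu|I|$, which forces $|I|<L$. Choose a subfamily of these intervals that has the same union and covers no time more than twice. They all lie in one interval of length at most $3L$, so their total length is at most $8\mu_0L/\mu=c_0L/2$. Thus on $\mathcal E$, at least $c_0L/2$ clean times in $W$ have $Y_k(\mu)=0$.

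*Step 3: a candidate is an anchor with probability bounded below.* Suppose $Y_k(\mu)=0$. Apply Lemma 5.2 with the loss $\frac r4\|\cdot\|$ on $\langle k\rangle$ and $\varphi$ elsewhere. On $\langle k\rangle$ we get $\|g_j\|\le r/4$ and $\|h_j\|\le C$. Define
$$\xi'_j=\nabla\varphi^*(g_j^\omega)-h^\omega_j\ \text{ on }\langle k\rangle,\qquad\xi'_j=\xi_j\ \text{ elsewhere}.$$
Then $g$ is the dual solution of the original problem with noise $\xi'$, and $\|\xi'_{\langle k\rangle}\|\le C_2$ for a constant $C_2$.

Let $O_k$ be the event that some replacement of $\xi_{\langle k\rangle}$, of norm at most $C_2$, makes $\|\bar\zeta_j\|\le r/4$ on $\langle k\rangle$. This event depends only on the noise outside $\langle k\rangle$, and it contains $\{Y_k(\mu)=0\}$.

Call $k$ *deep* if $\|\bar\zeta_j\|\le r/2$ on $\langle k\rangle$. On $O_k$, Step 1 shows that $k$ is deep whenever $\xi_{\langle k\rangle}$ falls in a certain ball of fixed radius and bounded center. For clean $k$, it follows that
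$$\mathbb P(k\text{ deep}\mid\mathcal F)\ge c\,\mathbb P(O_k\mid\mathcal F)\ge c\,\mathbb P(Y_k(\mu)=0\mid\mathcal F).$$
Let $n$ count the deep times in $W$. Summing over clean times gives $\mathbb E[n\mid\mathcal F]\ge4c_1L\,\mathbb P(\mathcal E\mid\mathcal F)$ for some $c_1>0$. Outside an event of probability at most $2\mathbb P(\mathcal E^c)$, we have $\mathbb P(\mathcal E\mid\mathcal F)\ge\frac12$. Since $n\le L$, this gives $\mathbb P(n\ge c_1L\mid\mathcal F)\ge c_1$.

*Step 4: concentration.* Fix the coins and outliers. A dual solution with $n\ge c_1L$ and one with no strong anchor in $W$ differ by at least $r/2$ in at least $c_1L/(2m+1)$ blocks. By Step 1, the corresponding sets of Gaussian vectors are at distance at least $c\sqrt L$. By Gaussian concentration (Appendix A.4), the product of their conditional probabilities is at most $e^{-cL}$. The probability in the theorem is therefore at most $2\mathbb P(\mathcal E^c)+e^{-cL}/c_1$. ∎

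**Iteration Counts.** The *classical start* takes $\zeta^0=0$ and lets $z^0$ solve (2) with $\varphi=\frac12\|\cdot\|^2$. This costs one run of the Rauch–Tung–Striebel smoother. We can now state the main result.

**Theorem 5.3.** *Let the model be time invariant, and assume (A1)–(A3) and (A5). Let $0<\alpha\le\frac12$ and $\Lambda=\log(N/\alpha)$.*

*(i) For PLQ losses, with probability at least $1-\alpha$, every solution has $T\le C\Theta_{\lceil C\Lambda\rceil}^2$. In the rational, coordinatewise case, $T\le(N/\alpha)^C$.*

*For the remaining parts the losses need not be PLQ. Assume (A4) and that $G$ has spectral radius at most one. Let $d$ be the size of its largest Jordan block on the unit circle, with $d=0$ if there is none. Use the classical start.*

*(ii) With probability at least $1-\alpha$, we have $T\le C\Lambda^{2d}$, and $\|\eta^i-\bar\eta\|_\infty\le\varepsilon$ for all $0<\varepsilon\le1$ and all*
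$$i\ge C\big(\Lambda^{(8d+4)/3}+\Lambda^{2d}\log(1/\varepsilon)\big).$$

*(iii) Let $\gamma=3/(8d+8)$. For every horizon $N$, time $k_0$ and iteration $i$,*
$$\mathbb P\big(\|\eta^i_{k_0}-\bar\eta_{k_0}\|>e^{-ci^\gamma}\big)\le Ce^{-ci^\gamma}.$$

*Proof.* By Theorem 5.1 and a union bound, the strong anchors are $\lceil C\Lambda\rceil$-dense with probability at least $1-\alpha/2$. Theorem 4.1 gives (i).

The error of the classical smoother is linear in $\xi$. Apply Lemma 5.2 with quadratic loss, $\|\xi\|_\infty\le1$ and $\mu=3$. It shows that this linear map is bounded in the maximum norm. Each error coordinate is therefore a combination of noise coordinates with absolute weights summing to at most $C$. Since $\|\xi_k\|\le CX_k$, convexity gives it a bounded exponential moment. Combining this with Lemma 5.2 and (11) for $\bar\eta$, we get
$$\mathbb P(\|\eta_k^0-\bar\eta_k\|>s)\le Ce^{-cs}.\tag{12}$$
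So $M\le C\Lambda$ with probability at least $1-\alpha/2$. Since $\Gamma_L\le CL^d$, Theorem 4.4 gives (ii).

For (iii) we may assume $i$ is large. Put $L=\lceil i^\gamma\rceil$ and $\ell=\sqrt i$, so that $\ell\ge C\Gamma_L$. By Theorem 5.1 and (12), the following hold outside an event of probability $Cie^{-cL}$:

- The set $\mathcal A$ of strong anchors and of times with $|k-k_0|>i$ is $L$-dense.
- $\|\eta^0_k-\bar\eta_k\|\le L(1+|k-k_0|/i)$ for all $k$.

By (8), the weighted energy at any center grows by at most a constant factor during $i$ steps. So (10) gives $\|p_k\|\le CL\sqrt\ell\,(1+|k-k_0|/i)$ throughout these steps.

Center $\Omega$ at $k_0$. In (9), use (4) for the times with $|k-k_0|\le i/2$. The other times contribute at most $e^{-\sqrt i/2}$ to the last norm squared. Then (8) gives
$$(1+\theta-C/i)V^+_\Omega\le V_\Omega+e^{-\sqrt i/2},\qquad\theta=\frac{c}{L^{2d+1}\sqrt\ell}.$$
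The choice of $\gamma$ makes $i\theta\ge cL$. After $i-1$ steps, $V_\Omega\le CL^2\ell e^{-cL}+ie^{-\sqrt i/2}$, and (10) completes the proof. ∎

## 6 Analysis of Two Examples

Let $Z$ be the backward shift. Consider the scalar signal model $\pi(Z)s=-u$, $y=s+t$, in companion form with zero initial state and $\rho_3=0$.

- **Example I.** $\pi(Z)=(1-Z)^d$ with $d\ge1$. The process loss is $u^2/2$, and the measurement loss is Huber with threshold $1$.
- **Example II.** $\pi(Z)=1-Z/2$. Both losses are Huber, with threshold $4$ for the process and $3$ for the measurements.

Both satisfy (A1)–(A3), and Example I satisfies (A4). In particular, the condition number of $A$ is bounded uniformly in $N$.

**Theorem 6.1.** *For each example there is an i.i.d. noise law satisfying (A5) such that, with probability tending to one,*
$$T\ge c\log^{2d}N\ \text{ in Example I},\qquad T\ge N^c\ \text{ in Example II}.$$
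*For suitable deterministic data, $T\ge cN^{2d}$ and $T\ge c\,4^N$, respectively. These bounds hold simultaneously for all step sizes with $\tau\sigma\le1$, and their constants do not depend on the step sizes.*

*Proof.* Vectors $h\in\ker A$ are parametrized by $h^t$, with $h^u=\pi(Z)h^t$. So a vector $g$ with $g^x=0$ lies in $\operatorname{Ran}A^T$ exactly when $g^t=-\pi(Z^T)g^u$. Call a Huber entry of $g$ *saturated* if its modulus equals the threshold.

*Uniqueness.* In Example I the solution is unique by strong convexity. In Example II, the difference $v$ of two primal solutions has $v^\omega$ supported on the saturated entries of $\bar\zeta$. Suppose $[j,j']$ is a maximal interval on which $v^t\ne0$. Put $\lambda=\bar\zeta^u$ and $\lambda_{N+1}=0$. Then $\lambda_j=\pm4$, $\lambda_{j'+1}\in\{0,\pm4\}$, and $\lambda_k=\lambda_{k+1}/2\pm3$ on $[j,j']$. Backward induction shows that $2^{j'-k}\lambda_k$ is an odd integer, which is impossible at $k=j$. So the solution is unique here too.

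*A noise pattern.* We construct $g^\circ\in\operatorname{Ran}A^T$, with zero state part, supported on consecutive times labelled $0,\dots,n+1$.

For Example I, the Prouhet–Thue–Morse polynomial $\prod_{j<d}(1-X^{2^j})$ has $2^d$ coefficients $\pm1$ and is divisible by $(1-X)^d$. Take $n$ divisible by $2^d$, substitute $X=Z^T$, and concatenate copies. This gives $g^{\circ t}_k=\pm1$ on $1,\dots,n$, with $g^{\circ u}$ taking values in a fixed finite set.

For Example II, take $g^{\circ u}_1=4$ and $g_k^{\circ u}=2(-1)^k$ for $2\le k\le n+1$. Then $|g^{\circ t}_k|$ equals $3$ on $1,\dots,n$ and equals $2$ at times $0$ and $n+1$.

Define the pattern $\xi^\circ$ by doubling the saturated entries of $g^{\circ\omega}$. Then $\nabla\varphi(\xi^\circ_k)=g_k^{\circ\omega}$.

*The pattern slows DRS.* Suppose $\bar z$ lies strictly in the linear part of the loss at the saturated entries of the pattern. Choose $v\in\ker A$ as follows. In Example I, take $v^t_k=\chi(k/n)$ for a fixed smooth bump $\chi$ supported in $(0,1)$. In Example II, take $v_k^t=2^{1-k}$ on $1,\dots,n$ and zero elsewhere.

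Let $w$ agree with $v$ on the states and on the saturated entries of the pattern, and vanish elsewhere. In Example I, $\|w-v\|=\|v^u\|\le Cn^{-d}\|w\|$. In Example II, $\|w-v\|=2^{-n}$ and $\|w\|\ge1$.

For small $\epsilon$ we have $\nabla\rho(\bar z+\epsilon w)=\bar\zeta$. Start at $(\bar z+\epsilon Pw,\ \bar\zeta+\epsilon\sigma(I-P)w)$. The next iterate is $(\bar z+\epsilon Pw,\bar\zeta)$, and the run converges to $\bar\eta$ by uniqueness. Therefore
$$T\ge\frac V{V-V^+}=1+\frac{\|Pw\|^2}{\tau\sigma\|(I-P)w\|^2}\ge\frac{\|w\|^2}{\|w-v\|^2}.$$
This is at least $cn^{2d}$ in Example I and at least $4^n$ in Example II.

If the noise equals $\xi^\circ$ with $n=N-O(1)$ and vanishes elsewhere, then the true trajectory is the solution. This proves the deterministic bounds.

*The pattern occurs in random data.* Take $q=\frac12$, with outliers uniform on the finite set consisting of $0$ and the values of $\xi^\circ$. Pad the pattern with $2\ell$ zeros on each side, where $\ell=C_3n$. Fix the integer $C_3$ large. Then take $n\sim c_3\log N$, with $c_3$ so small that the padded pattern has probability at least $N^{-1/2}$.

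With probability tending to one, the padded pattern occurs in one of the disjoint slots of the horizon. Also $\max_k|f_k|\le C\log N$ with probability tending to one, by Lemma 5.2 and (11). Here $h$ and $f$ refer to the actual solution.

On a pad, (4) gives $f_k-f_{k-1}\ge c\min(\|h_k^\omega\|,\|h_k^\omega\|^2)$, and $\|\bar\zeta_k\|\le\|h_k^\omega\|$. So $f$ is nondecreasing there, and (14) of the Appendix gives
$$f_{k+m+1}-f_{k-m-2}\ge c\min(|f_k|,|f_k|^{1/2}).$$
Move from the midpoint of the pad to the right if $f$ is positive there, and to the left if it is negative. Then $|f|$ grows geometrically until it reaches $1$, and exceeds $C\log N$ after a further $O(\sqrt{\log N})$ steps. Hence $|f|\le e^{-c\ell}$ at the two midpoints $k_1<k_2$. Since $\langle g^\circ,h\rangle=0$,
$$\sum_{k_1<k\le k_2}\big\langle\nabla\varphi(\xi_k+h^\omega_k)-\nabla\varphi(\xi_k),h^\omega_k\big\rangle=f_{k_2}-f_{k_1}\le2e^{-c\ell}.$$

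Every coordinate contributes a nonnegative term. So $h^\omega$ is $O(e^{-c\ell/2})$ on all unsaturated entries in this range. Now solve $h^u=\pi(Z)h^t$ forward from the left pad in Example I, and backward from time $n+1$ in Example II. This bounds the saturated entries of $h^\omega$ by $C^ne^{-c\ell/2}$, which tends to zero for large $C_3$. The solution is thus strictly in the linear part at those entries, and the lower bound on $T$ applies. ∎

## 7 Discussion

The speed of DRS is controlled by the longest stretch of the solution without an anchor. Random data reduce this stretch from $N$ to $O(\log N)$, which improves the worst-case time constant exponentially. In Example I the time constant has exact order $\log^{2d}N$, although $A$ is uniformly well conditioned. Example II shows that polylogarithmic bounds can fail without a strongly convex process loss.

Theorem 4.1 covers all PLQ penalties, but the probabilistic results do not cover state constraints, dead-zone losses, or nonsmooth losses that violate (A2). The lower bounds concern the one-step contraction factor, for one noise law in each example. We do not claim that the exponents $(8d+4)/3$ and $\gamma$ are optimal.

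## Appendix

### A.1 Proof of Lemma 4.2

This is the passage from subregularity to quadratic growth [17], with the constant tracked. Let $\beta>0$ be a Robinson modulus for both $\partial f$ and $\partial f^*$ (Appendix A.4). Put $a'=a+p$ and $a''=\operatorname{prox}_{\beta f}(a'+\beta g)$. Then $g''=g+(a'-a'')/\beta$ lies in $\partial f(a'')$ and tends to $g$ as $p\to0$.

For small $p$, it follows that $\operatorname{dist}(a'',\partial f^*(g))\le\|a'-a''\|$. Hence $\operatorname{dist}(a',\partial f^*(g))\le2\|a'-a''\|$. The point $a$ minimizes $\tilde f=f-\langle g,\cdot\rangle$, so
$$\langle p,\delta\rangle\ge\tilde f(a')-\tilde f(a)\ge\tilde f(a')-\tilde f(a'')\ge\|a'-a''\|^2/\beta.$$
This bounds the first squared distance by $4\beta\langle p,\delta\rangle$. The same argument for $f^*$ bounds the second. ∎

### A.2 Proof of Lemma 4.5

Since $A$ is bounded and block bidiagonal, $\|\Omega X\Omega^{-1}-X\|\le C/\ell$ for $X=A$ and $X=A^T$. Since $AA^T\succeq cI$, the same holds for $P=I-A^T(AA^T)^{-1}A$ when $\ell\ge C$. It also holds for $K$, which is a linear combination of $I$ and $P$. With (7), this gives (10).

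Write $\tilde v=\Omega v$. By (A2), (5) and (7),
$$\|\tilde\delta\|\le C(\|P\tilde\delta\|+\|\tilde\delta^{\rm sm}\|)\le C\sqrt{D_\Omega}+C\|\tilde\delta\|/\ell.$$
So $\|\tilde\delta\|\le C\sqrt{D_\Omega}$.

Insert $p=Pe^++K(b-b^+)$ in $\langle\tilde p,\tilde\delta\rangle$, and move $P$ and $K$ to the second factor as in (6). The commutator bounds give
$$|V_\Omega-V_\Omega^+-D_\Omega|\le\frac C\ell\big(\|\tilde e^+\|+\|\tilde b-\tilde b^+\|\big)\|\tilde\delta\|\le\tfrac12D_\Omega+\frac C{\ell^2}V_\Omega^+.$$
This is (8).

For (9), take any $v$ and put $\Delta=\|Av\|+\|v^u\|+\|v^t_{\langle\mathcal A\rangle}\|$. Let $w_k=v^x_k$ on $\mathcal A$ and $w_k=v^x_k-G_kv^x_{k-1}$ elsewhere, with $v_0^x=0$. By (3) and the process rows of $A$, $\|w\|\le C\Delta$.

Unroll the recursion for $v^x_k$ back to the last time in $\mathcal A$, or to time $1$. This uses at most $L$ terms, so Young's convolution inequality gives $\|v^x\|\le\Gamma_L\|w\|$. The measurement rows and (A4) give $\|v^t\|\le C(\|Av\|+\|v^x\|)$. Hence $\|v\|\le C\Gamma_L\Delta$.

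Apply this to $v=\tilde p$. Strong convexity gives $\|\tilde p^u\|^2\le CD_\Omega$. Since $Ap=AK(b-b^+)$, we have $\|A\tilde p\|\le C\sqrt{D_\Omega}+C\|\tilde p\|/\ell$. The last term can be absorbed because $\ell\ge C\Gamma_L$. Finally, (5) and the bound on $\tilde\delta$ give $V_\Omega^+\le C(\|\tilde p\|^2+D_\Omega)$, and (9) follows. ∎

### A.3 Proof of Lemma 5.2

Put $a_k=\|h_k^\omega\|+\|g_k\|$. Let $v$ be a unit vector with $\langle g_k^\omega,v\rangle=\|g_k\|$. The subgradient inequality gives
$$\langle g_k,h_k\rangle\ge\|g_k\|+\varphi_k(\xi_k+h^\omega_k)-\varphi_k(\xi_k+v).$$
Coercivity gives $\|\xi_k\|\le CX_k$, and convexity then gives $\varphi_k(\xi_k+v)\le CX_k$. Using coercivity once more,
$$f_k-f_{k-1}\ge ca_k-C_4X_k.\tag{13}$$

We have $f_0=f_N=0$. Write $g=A^T\lambda$, and let $0<k<N$. If $h$ is truncated after time $k$, its image under $A$ vanishes except for the block $(-G_{k+1}h^x_k,0)$ at time $k+1$. So $|f_k|\le C\|\lambda_{k+1}\|\|h_k^x\|$, and (3) gives
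$$|f_k|\le C\Big(\sum_{|j-k|\le m+1}a_j\Big)^2.\tag{14}$$

Suppose $f_k>\theta$, for a threshold $\theta$ chosen below. Let $k'$ be the first later time with $f_{k'}\le\theta$. The interval $(k,k']$ contains at least $(k'-k)/(2m+3)-1$ disjoint windows of length $2m+3$. At their centers $f>\theta$, so by (14) each window has $\sum a_j\ge c\sqrt\theta$.

Choose $\theta=\theta(\mu)$ so that each window contributes at least $C_4\mu(2m+3)$ to the sum of the terms $ca_j$ in (13). Then
$$\theta-f_k\ge f_{k'}-f_k\ge-C_4\sum_{k<j\le k'}(X_j-\mu)-C_4\mu(2m+3).$$
Thus $f_k\le C_\mu(1+Y_k(\mu))$. If $f_k<-\theta$, the same argument applies on $(k',k]$, where $k'$ is the last earlier time with $f_{k'}\ge-\theta$. This bounds $|f_k|$.

Finally, $X_k\le\mu+Y_k(\mu)$ and $Y_j(\mu)\le Y_k(\mu)+\mu|j-k|$. So (13) bounds $a_k$, and (3) bounds $h_k^x$. ∎

### A.4 Statements of Quoted Results

**PLQ functions** [18, 10.21, 11.14, 12.30]. If $f$ is convex PLQ, then so is $f^*$, and the graph of $\partial f$ is a finite union of polyhedra. Each nonempty $\partial f(a)$ is cut out by inequalities whose normals generate the tangent cones at $a$ of the pieces of $f$. There are finitely many such cones.

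**Robinson** [19]. Suppose the graph of $\Phi$ is a finite union of polyhedra. Then there is a single $\beta$ such that, for each $a$ in the domain of $\Phi$ and all $a'$ near $a$, every point of $\Phi(a')$ is within $\beta\|a'-a\|$ of $\Phi(a)$.

**Hoffman** [20]. If $\mathcal P=\{v:Xv\le b\}$ is nonempty, then $\operatorname{dist}(v,\mathcal P)\le\|(Xv-b)_+\|/\min_I\sigma_{\min}(X_I)$, where $I$ ranges over sets of independent rows. For this form of the constant, let $v'$ be the projection of $v$. Write $v-v'=X_I^T\lambda$ with $\lambda\ge0$ on independent active rows, and take the inner product with $v-v'$.

**Gaussian concentration** [21]. For two Borel sets at distance at least $s$, the product of their standard Gaussian measures is at most $e^{-s^2/4}$.
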